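# On Hidden Markov Processes with a Given Transition Graph of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the mutual information between adjacent blocks of a stationary hidden Markov process can grow when the transition graph of its hidden states is given. The graph is assumed to be countable and of bounded degree, the observable alphabet may be any finite set, and growth is measured by the upper power-law exponent. Under a tail condition of index $\alpha\in(1,2)$ on the hidden state distribution, this exponent is known to be at most $2-\alpha$. We find its exact maximum for every infinite strongly connected graph of bounded degree. The maximum is $2-\alpha$ if the graph has arbitrarily long directed cycles. Otherwise it is $(2-\alpha)\gamma$, where $\gamma\in[1/2,1]$ is a geometric invariant of the graph. For reversible hidden chains the second formula holds regardless of the cycles. Thus birth-and-death chains lose exactly half of the exponent. We also treat a fixed hidden chain of bounded degree. Its best exponent is determined by the hidden state probability and the number of visited states, and it is attained by a proper coloring together with one random bit per state.

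## 1 Introduction

Excess entropy, the mutual information between the past and the future of a stationary process, is a standard measure of memory [9]. When it is infinite, one studies the rate at which the mutual information $E(n)$ between adjacent blocks of length $n$ diverges. Power laws have received most attention, following Hilberg's suggestion [13] that the rate for natural language is about $\sqrt n$.

Let us recall what is known for hidden Markov processes with a finite alphabet and countably many hidden states. Travers and Crutchfield [19] showed that they can have infinite excess entropy, even in the ergodic case. Dębowski [11] proved that $E(n)=O(n^{2-\alpha})$ when the hidden state distribution has tail index $\alpha\in(1,2)$, and he constructed two processes attaining this rate. Other processes with power-law mutual information are given in [10, 12].

In the examples of [11] and [19], the transition graph, the transition probabilities and the observation function are designed together. The hidden state stores a long message, and a deterministic one-way track reads it out at one symbol per step. Dębowski [11] remarks that this mechanism is artificial, and also that the transition graphs are surprisingly simple. This suggests a question: what does a *given* transition graph allow? In particular, is the one-way track needed, or can the hidden chain be reversible?

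The aim of this paper is to answer this question for graphs of bounded degree, at the level of power-law exponents. We first fix the hidden chain and optimize the observation function. It turns out that a state is read out at the pace at which the chain visits new states. Then we fix only the graph and optimize the chain as well. When long cycles are absent, or the chain is reversible, the best pace is determined by subsets of the graph that have at least quadratic volume growth around each of their points. We have not found either problem in the literature.

Two related subjects should be mentioned. For random walks in random scenery, whose hidden states are uncountable, the role of the set of visited sites is well known [1, 4], as is the idea of recognizing a scenery from the record of a walk [6]. Optimization of a Markov chain on a given graph was studied, for the mixing time, in [7, 16]. Our Lemma 5 is a multiscale relative of the weighted spanning tree of Olesker-Taylor and Zanetti [16]. Other borrowed tools are credited where they are used.

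Section 2 contains the statements and examples, and Section 3 contains the proofs.

## 2 Results

Let $(Y_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a countable set $\mathbb Y$, with marginal distribution $\pi>0$ and transition probabilities $p(y,z)$. For a function $f$ from $\mathbb Y$ to a finite alphabet, put $X_i=f(Y_i)$ and
$$E(n):=I(X_{-n+1}^0;X_1^n).$$
We write $\log$ for the binary logarithm and $\mathbf E$ for expectation. The *Hilberg exponent* of a nonnegative sequence $s(n)$ is, as in [12],
$$\operatorname{hilb}s:=\limsup_{n\to\infty}\frac{\log(1+s(n))}{\log n}.$$

The *transition graph* $G$ has an arc $y\to z$ whenever $p(y,z)>0$. Loops are allowed. Two distinct states are neighbors if an arc joins them in either direction. Let $d$ be the resulting distance and $B(y,r)$ the closed ball of radius $r$. **Throughout, every state has at most $\Delta<\infty$ neighbors.** A *cycle* is a directed cycle without repeated states. Loops and pairs $y\to z\to y$ are cycles of length 1 and 2.

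Define
$$L:=-\log\pi(Y_1),\qquad R_n:=|\{Y_1,\dots,Y_n\}|,\qquad M(n):=\mathbf E\min\{L,R_n\}.$$
For $\alpha\in(1,2)$ we will use the tail condition
$$P(L>x)=O(x^{1-\alpha}).\tag{1}$$
The distributions of [11], in which level $k$ has probability $C/(k\log^\alpha k)$ and polynomially many equiprobable states, satisfy (1). By integration, (1) implies
$$\mathbf E\min\{L,x\}=O(x^{2-\alpha}).\tag{2}$$

We first keep the chain fixed. Let $c$ be any coloring of $\mathbb Y$ with finitely many colors that is injective on each ball of radius 1. The greedy algorithm gives such a coloring with $\Delta^2+1$ colors. Let $(\xi(y))_{y\in\mathbb Y}$ be independent fair bits, and put $f_\xi(y):=(c(y),\xi(y))$. The bits are drawn once, and $E(n)$ is computed with $\xi$ fixed.

**Theorem 1.** *For every stationary chain of bounded degree the following hold.*

1. *For every function $f$ with finitely many values, $E(n)=O((1+M(n))\log n)$.*
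2. *For almost every $\xi$, the function $f_\xi$ gives $\operatorname{hilb}E=\operatorname{hilb}M$.*
3. *If the chain is irreducible and $H(Y_1)=\infty$, then for almost every $\xi$ the function $f_\xi$ gives infinite excess entropy.*

So $\operatorname{hilb}M$ is the largest exponent that the chain can display. Part 3 is a converse to the necessary condition $H(Y_1)=\infty$ noted in [11].

As an illustration, take the first example of [11]. Its chain runs around disjoint cycles, the cycle of length $k$ having probability $C/(k\log^\alpha k)$. The observation function used there gives only $E(n)=\Theta(\log^{2-\alpha}n)$. The cycles longer than $2^n$ show that $M(n)=\Theta(n^{2-\alpha})$, so almost every $f_\xi$ gives exponent $2-\alpha$ for the same chain.

Now we fix only the graph, which we assume infinite and strongly connected. For positive integers $m$ and $\ell$, call a finite nonempty set $S\subset\mathbb Y$ *$(m,\ell)$-thick* if
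$$|S\cap B(y,r)|\ge m\,(r/\ell)^2\qquad\text{for all }y\in S\text{ and }r=1,\dots,\ell.\tag{3}$$
Let $\theta(\ell)$ be the largest $m$ for which there is an $(m,\ell)$-thick set with at least $2^m$ elements. Informally, $2^m$ states are needed to store $m$ bits, and (3) allows these bits to be read in about $\ell^2$ steps. We define
$$\gamma(G):=\limsup_{\ell\to\infty}\frac{\log\theta(\ell)}{2\log\ell}.$$
Every sufficiently long simple path, with orientation ignored, is $(\ell,\ell)$-thick. The case $r=1$ of (3) forces $m\le(\Delta+1)\ell^2$. Hence
$$\ell\le\theta(\ell)\le(\Delta+1)\ell^2,\qquad 1/2\le\gamma(G)\le1.$$

**Theorem 2.** *Let $G$ be an infinite strongly connected graph of bounded degree, and let $\alpha\in(1,2)$. Consider all stationary chains with transition graph $G$ that satisfy (1), and all functions $f$ with finitely many values. Then*
$$\max\,\operatorname{hilb}E=\begin{cases}2-\alpha&\text{if $G$ has arbitrarily long cycles,}\\(2-\alpha)\,\gamma(G)&\text{otherwise.}\end{cases}$$

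**Theorem 3.** *In the setting of Theorem 2, suppose that the reverse of every arc of $G$ is an arc, and admit only reversible chains. Then, whatever the cycles of $G$,*
$$\max\,\operatorname{hilb}E=(2-\alpha)\,\gamma(G).$$

In both theorems the maximum is attained by an ergodic process with at most $2(\Delta^2+1)$ symbols. The proof also gives a bound that does not need (1). If the chain is reversible, or the cycles of $G$ have bounded length, then
$$E(n)=O\big(\theta(\lceil\sqrt n\,\rceil)\log^3n\big).\tag{4}$$

The following examples show that $\gamma(G)$ can be computed.

**Example 1 (Regular Volume Growth).** Suppose that $|B(y,r)|=\Theta(r^\delta)$ uniformly in $y$ and $r\ge1$. This holds for the half-line with $\delta=1$ and for the lattice $\mathbb Z^k$ with $\delta=k$. Such graphs exist for every real $\delta\ge1$ [5].

**Proposition 1.** *For Example 1, $\gamma(G)=\min\{1,\delta/2\}$.*

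Thus $\gamma$ takes every value in $[1/2,1]$. Reversibility does not lower the exponent on $\mathbb Z^2$, whereas on the half-line the exponent is halved. By (4), no function of an irreducible stationary birth-and-death chain into a finite alphabet exceeds Hilberg's value $1/2$. On the half-line an optimal chain is easy to write down.

**Example 2 (Heavy Tailed Birth and Death).** Let $\mathbb Y=\{2,3,\dots\}$ and $\pi(k)=C/(k\log^\alpha k)$ with $\alpha\in(1,2)$. Put $p(k+1,k)=1/2$ and $p(k,k+1)=\pi(k+1)/(2\pi(k))$, and give the remaining probability to loops. Observe $f_\xi(k)=(k\bmod 3,\ \xi(k))$.

**Proposition 2.** *For Example 2, $\operatorname{hilb}E=1-\alpha/2$ for almost every $\xi$.*

The next graphs are spanning trees of lattices.

**Example 3 (Combs).** Let $\mathbb Y=\mathbb Z^k$. A transition changes one coordinate by $\pm1$, and it is allowed only if all later coordinates are zero.

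**Proposition 3.** *For Example 3, $\gamma(G)=1-2^{-k}$.*

Our alphabets grow with the degree. The last example shows that in Theorem 1 this cannot be avoided, even by a careful choice of $f$.

**Example 4 (Heavy Tailed Mixture of Expanders).** Fix $\alpha\in(1,2)$, an integer $D\ge2$ and $\epsilon\in(0,1)$. Put $\lambda=D^{-2-4/\epsilon}$. By [14], there are arbitrarily large finite regular graphs of a common degree on which all eigenvalues of the simple random walk, except a single eigenvalue 1, have modulus at most $\lambda$. Take such graphs with $N_i$ vertices, where $m_i=\lfloor\log N_i\rfloor$ satisfies $m_{i+1}\ge2m_i$. The hidden chain is the simple random walk on their disjoint union, the $i$-th graph having probability proportional to $m_i^{1-\alpha}$. This chain is reversible and nonergodic.

**Proposition 4.** *Example 4 satisfies (1) and $\operatorname{hilb}M=2-\alpha$, but every function $f$ with at most $D$ values gives $\operatorname{hilb}E\le\epsilon$.*

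We end with a comment. Our results support the doubt expressed in [11] that a power law alone indicates a complicated mechanism. Every infinite strongly connected graph of bounded degree carries a process with exponent at least $1-\alpha/2$, and no special code is needed. A larger exponent does carry structural information, since it requires either irreversible motion around long cycles or sets thicker than paths. We do not determine the maxima in Theorems 2 and 3 for an alphabet fixed in advance, nor for unbounded degree. Some degree assumption is necessary: on an infinite star without loops, every second state is the center, and $E(n)\le1$.

## 3 Proofs

We start with some facts about $J(n):=I(Y_1;X_1^n)$. The telescoping argument for (6) is standard in the study of Hilberg exponents; see [12].

**Lemma 1.** *Let $f$ have $D$ values and be injective on each ball of radius 1. Then $E(n)\le J(n)$. For any subprobability distribution $Q$ on words of length $n$,*
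$$J(n)\le1+\mathbf E\min\Big\{L,\ \log\frac{P(X_1^n|Y_1)}{Q(X_1^n)}\Big\}.\tag{5}$$
*Moreover, with $h=H(Y_2|Y_1)\le\log(\Delta+1)$,*
$$J(n)=h+\sum_{k\ge0}2^{-k-1}E(2^kn).\tag{6}$$
*In particular, $\operatorname{hilb}J=\operatorname{hilb}E$, and $J$ is bounded if and only if $E$ is bounded.*

**Proof.** The first claim is the data processing inequality. Since relative entropy is nonnegative,
$$J(n)\le\mathbf E\log\frac{2P(X_1^n|Y_1)}{P(X_1^n)+Q(X_1^n)}.$$
Together with $P(X_1^n)\ge\pi(Y_1)P(X_1^n|Y_1)$, this gives (5). For uniform $Q$ we get $J(n)\le1+\mathbf E\min\{L,n\log D\}=o(n)$.

The pair $(Y_1,X_1^n)$ determines $Y_1^n$, so $J(n)=H(X_1^n)-(n-1)h$. Since $E(n)=2H(X_1^n)-H(X_1^{2n})$, we have
$$J(n)-h=\tfrac12E(n)+\tfrac12\big(J(2n)-h\big).$$
Iterating and using $J(n)=o(n)$ gives (6). Hence $E(n)=O(n^\beta)$ implies $J(n)=O(n^\beta)$ for $0\le\beta<1$, and the last claims follow. $\Box$

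**Proof of Theorem 1.** For part 1, replacing $f$ by $(f,c)$ can only increase $E(n)$, so we may apply Lemma 1. We construct $Q$ as a two-part code.

Consider automata with states $1,\dots,k$, where $k\le n$, which assign to each state and symbol a next state and a weight in $\{0,\dots,n-1\}$. Such an automaton starts in state 1 and emits symbols with probabilities proportional to the weights, or uniformly if all weights at the current state vanish. There are at most $n^{2Dk}$ automata with $k$ states. Let $Q$ emit the first symbol uniformly and the others from the mixture in which each $k$-state automaton has mass $2^{-k}n^{-2Dk}$.

Number the states visited by $Y_1^n$ in order of appearance, and take the automaton whose transitions and weights are the observed transitions and their counts. Empirical frequencies maximize likelihood, so this automaton emits $X_2^n$ with probability at least
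$$\prod_{t<n}p(Y_t,Y_{t+1})=P(X_1^n|Y_1).$$
Thus the logarithm in (5) is at most $\log D+R_n(1+2D\log n)$, which proves part 1.

Now let $f=f_\xi$. Consider two different paths $y=y_1^n$ and $z=z_1^n$ in $G$ with the same colors $c$. They differ at every time, because $y_t=z_t$ would force equality at the adjacent times. Suppose that $y$ visits $R$ states. The graph with edges $\{y_t,z_t\}$ has at least $R$ vertices, and each of its components has at least two. So it contains a forest with at least $R/2$ edges. Consequently, the probability that $\xi(y_t)=\xi(z_t)$ for all $t$ is at most $2^{-R/2}$.

Let $P(y)$ be the probability of the path $y$, and let $P_c(y)$ be the probability of its color word. Write $\mathbf E_\xi$ for the average over the bits. On the event $Y_1^n=y$ we have
$$P(X_1^n|Y_1)=\frac{P(y)}{\pi(y_1)},\qquad \mathbf E_\xi P(X_1^n)\le P(y)+2^{-R_n/2}P_c(y).$$
Define
$$Z_n(\xi):=\mathbf E\left[2^{\min\{L,R_n/2\}}\frac{P(X_1^n)}{P(X_1^n|Y_1)}\right].$$
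Bounding the minimum by $L$ in the first term and by $R_n/2$ in the second, we obtain
$$\mathbf E_\xi Z_n\le\sum_y\big[P(y)+\pi(y_1)P_c(y)\big]\le2.$$
The last step holds because a path is determined by its first state and its color word. By Jensen's inequality,
$$J(n)\ge\tfrac12M(n)-\log Z_n.\tag{7}$$

By the Markov inequality and the Borel–Cantelli lemma, almost surely $Z_n\le n^2$ for all large $n$. Part 2 follows from (7), Lemma 1 and part 1.

In part 3 the chain visits all of its infinitely many states, so $M(n)$ increases to $\mathbf EL=\infty$. By Fatou's lemma, $\liminf Z_n<\infty$ almost surely. Hence $J$ is unbounded by (7), and so is $E$. $\Box$

It remains to maximize $\operatorname{hilb}M$ over chains on a given graph. A *circulation* is a nonnegative summable function $q$ on the arcs of $G$ such that
$$q(y):=\sum_zq(y,z)=\sum_zq(z,y)\qquad\text{for all }y.$$
Its mass is $\|q\|=\sum_yq(y)$. A nonzero circulation defines a stationary chain on its support, with $\pi(y)=q(y)/\|q\|$ and $p(y,z)=q(y,z)/q(y)$. Every stationary chain arises in this way.

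Following Mathieu [15], we call a circulation, and its chain, *$g$-centered* if it is a countable nonnegative combination of indicators of cycles of length at most $g$. We always take $g\ge2$. The reversible chains are exactly the 2-centered ones. In Lemmas 4 and 5, the constant $K$ and all implied constants depend only on $\Delta$ and $g$.

**Lemma 2.** *If all cycles of $G$ have length at most $g$, then every circulation is $g$-centered.*

**Proof.** Enumerate the cycles and subtract from $q$, in turn, the largest possible multiple of each. The limit is a circulation that vanishes on some arc of every cycle. If it were nonzero, its chain would return to the initial state by the Poincaré recurrence theorem, and its support would contain a cycle. So the limit is zero. $\Box$

The next lemma is a stationary variant of Mathieu's extension [15] of the Carne–Varopoulos bound. His theorem assumes a measure bounded away from zero, so we give a proof. The estimate on a single cycle follows his idea. We also use Berger's power inequality [17]: for a bounded operator $T$ on a complex Hilbert space, $w(T):=\sup_{\|u\|=1}|\langle u,Tu\rangle|$ satisfies $w(T^k)\le w(T)^k$.

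**Lemma 3.** *Let the chain be $g$-centered, and let $|\phi(y)-\phi(z)|\le d(y,z)$ for all $y,z$. Then for $\rho>0$ and $k\ge1$,*
$$P\big(\phi(Y_k)-\phi(Y_0)\ge\rho\big)\le\exp\Big(-\frac{\rho^2}{4g^2k}\Big).$$

**Proof.** For $0\le\tau\le1$, define a bounded operator on $L^2(\pi)$ by
$$Tu(y)=\sum_zp(y,z)e^{\tau(\phi(z)-\phi(y))}u(z).$$
Let $u\ge0$, and take a cycle $(y_i)$ of length at most $g$, indexed cyclically. Put $u_i=u(y_i)$ and $\phi_i=\phi(y_i)-\phi(y_1)$, so that $|\phi_i|\le g/2$. Put also $a^2=\sum u_i^2$ and $b^2=\sum(u_{i+1}-u_i)^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, summation by parts and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}\sum_iu_iu_{i+1}e^{\tau(\phi_{i+1}-\phi_i)}&\le a^2-\frac{b^2}2+\tau\sum_i\phi_iu_i(u_{i-1}-u_{i+1})+\tau^2a^2\\&\le a^2-\frac{b^2}2+\tau gab+\tau^2a^2\ \le\ (1+g^2\tau^2)a^2.\end{aligned}$$
Summing over the cycles with their weights gives $\langle u,Tu\rangle\le(1+g^2\tau^2)\|u\|^2$. The kernel of $T$ is nonnegative, so $w(T)\le1+g^2\tau^2$. Therefore
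$$\mathbf E\,e^{\tau(\phi(Y_k)-\phi(Y_0))}=\langle1,T^k1\rangle\le e^{g^2\tau^2k}.$$
For $\rho\le k$, apply the Markov inequality with $\tau=\rho/(2g^2k)$. For $\rho>k$ the probability is zero. $\Box$

We now show that a centered chain cannot explore quickly without thick sets. The idea is to split a set with no thick subset into a few sparse sets, each of which takes a long time to explore.

**Lemma 4.** *Let the chain be $g$-centered, $n\ge2$ and $\ell=\lceil\sqrt n\,\rceil$. Then*
$$P\big(\min\{L,R_n\}>K\theta(\ell)\log^2n\big)\le K/n.$$

**Proof.** Put $m=\theta(\ell)+1=O(n)$. A finite union of $(m,\ell)$-thick sets is $(m,\ell)$-thick, so it has fewer than $2^m$ elements. Hence the union $W$ of all such sets, which may be empty, satisfies $|W|<2^m$. Choose a finite set $U$ disjoint from $W$ with $\pi(U\cup W)\ge1-n^{-2}$.

We partition $U$ by the greedy coloring argument of [18]. No subset of $U$ is $(m,\ell)$-thick. By repeatedly removing a point that violates (3), we can list $U$ as $v_1,v_2,\dots$ and find radii $1\le r_i\le\ell$ with
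$$|\{v_j:j\ge i\}\cap B(v_i,r_i)|<m(r_i/\ell)^2.$$
For each $r\in\{1,2,4,\dots\}$ with $r\le\ell$, let $U_r=\{v_i:r\le r_i<2r\}$. Go through $U_r$ in reverse order, placing each point in the first class that has no point within distance $r$ of it. This splits $U_r$ into at most $4m(r/\ell)^2$ classes, and distinct points of a class are at distance greater than $r$. The total number of classes is at most $6m$.

Apply Lemma 3 with $\phi=d(\cdot,S)$, where $S\subset U_r$ is a class. If $0<t-s\le r^2/(64g^2\ln n)$, then
$$P\big(Y_s\in S,\ d(Y_t,S)\ge r/2\big)\le n^{-4}.$$
With probability $1-O(1/n)$, none of these events occurs for any class and any $1\le s<t\le n$, and the path $Y_1^n$ stays in $U\cup W$. We work on this event.

To pass from a point of $S$ to another point of $S$, the chain must visit a state at distance $\lceil r/2\rceil$ from the first point. That state is at distance at least $r/2$ from all of $S$. Hence $Y_1^n$ visits at most $1+64g^2n\ln n/r^2$ points of $S$. The number of visited points of $U$ is therefore at most
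$$m':=\sum_r4m\frac{r^2}{\ell^2}\Big(1+\frac{64g^2n\ln n}{r^2}\Big)=O(m\log^2n).$$

If $R_n>m'$, the path visits $W$, and it visits at most $m'$ distinct states before it first does so. Then $Y_1$ lies within distance $m'$ of $W$. The number of such states is at most $N:=2^m(\Delta+1)^{m'}$. The probability that $Y_1$ is one of them and $L>\log(Nn)$ is at most $1/n$. Since $\log(Nn)=O(m\log^2n)$, the claim follows. $\Box$

Conversely, a thick set yields a chain that explores quickly.

**Lemma 5.** *Suppose that every arc of $G$ lies on a cycle of length at most $g$. Let $S$ be $(m,\ell)$-thick with $m,\ell\ge2$, and let $y\in S$. Then there is a $g$-centered circulation, supported on at most $K\ell^2\log\ell$ states of $B(y,K\ell)$, whose chain satisfies*
$$P(R_n\ge m/2)\ge1/2\qquad\text{for }n\ge K\ell^2\log^3\ell.$$

**Proof.** We organize $S$ by nested nets, as in the construction of dyadic cubes [8]. Let $k$ be the least integer with $4^k\ge6\ell$. Put $S_0=S$. For $1\le j\le k$, let $S_j$ be a maximal subset of $S_{j-1}$ with pairwise distances at least $4^j$. Form a forest whose nodes of level $j$ are the points of $S_j$. The parent of a node of level $j-1$ is a nearest point of $S_j$, which is at distance less than $4^j$. A leaf is then at distance less than $4^{j+1}/3$ from its ancestor of level $j$.

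If $j\ge1$ and $z\in S_j$, every leaf within distance $4^j/6$ of $z$ descends from $z$. Indeed, its ancestor of level $j-1$ is at distance less than $4^j/2$ from $z$. By (3), each node of level $k$ thus has at least $m$ leaves. Each node of level $j<k$ has at least
$$\frac{m\,16^j}{144(\Delta+1)\ell^2}$$
leaves. For $j\ge2$ this follows from (3) with $r=\lfloor4^j/6\rfloor$. For $j\le1$ it holds because every node has a leaf and $m\le(\Delta+1)\ell^2$.

In the tree containing the leaf $y$, keep the first $m$ leaves in depth-first order, together with their ancestors. On each level $j<k$, all kept nodes except at most one have all their leaves kept. So the number of kept nodes on that level is $O(\ell^2/16^j)$.

For $1\le j\le k$, join each kept node of level $j-1$ to its parent by a shortest path, ignoring orientation. For each edge of this path, take a cycle of length at most $g$ through a corresponding arc and give it weight $4^j$. Let $q$ be the sum of all these weighted cycles. Each path has fewer than $4^j$ edges, so
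$$\|q\|=\sum_{j=1}^kO(\ell^2/16^j)\cdot g\,16^j=O(\ell^2\log\ell).$$
The support of $q$ has at most $\|q\|$ states, lies within distance $O(\ell)$ of $y$, and contains the $m$ kept leaves. It is a connected union of cycles, so the chain is irreducible.

We next bound hitting times. For distinct states $a,b$ of the support, let $\psi(x)$ be the probability of reaching $a$ before $b$ from $x$. Let $\eta$ be the probability that the chain started at $a$ reaches $b$ before returning to $a$. Since $q$ is a circulation and $\psi$ is harmonic outside $\{a,b\}$,
$$\mathcal D:=\sum_{x,z}q(x,z)\big(\psi(x)-\psi(z)\big)^2=2\sum_{x,z}q(x,z)\psi(x)\big(\psi(x)-\psi(z)\big)=2q(a)\eta.$$
In any finite irreducible chain, the expected time to go from $a$ to $b$ and back is $1/(\pi(a)\eta)$ [2, Chapter 2]. Here this equals $2\|q\|/\mathcal D$.

By the Cauchy–Schwarz inequality, $\psi$ changes by at most $\sqrt{\mathcal D}$ along any part of one of the chosen paths, since the weight of each edge exceeds the length of the path. It changes by at most $\sqrt{g\mathcal D}$ along any part of a chosen cycle. The states $a$ and $b$ are linked through the root by at most $2k$ parts of paths and two parts of cycles. Hence
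$$1=\psi(a)-\psi(b)\le(2k+2\sqrt g)\sqrt{\mathcal D},$$
and all expected hitting times are $O(\ell^2\log^3\ell)$.

For a suitable $K$, each kept leaf is therefore missed by $Y_1^n$ with probability at most $1/4$. The probability that more than half of them are missed is then at most $1/2$. $\Box$

The last lemma combines finite chains into a single chain on all of $G$.

**Lemma 6.** *Let $\alpha\in(1,2)$, and let $\mathcal C$ be a family of cycles covering all arcs of $G$. Let $m_i\to\infty$ and $n_i$ be integers with $\log m_i/\log n_i\to\beta>0$. Suppose that $q_i$ are nonnegative combinations of cycles from $\mathcal C$, each of mass 1, such that:*

- *the support $V_i$ of $q_i$ has at most $2^{2m_i}$ states;*
- *$q_i(y)\le2^{-m_i/2}$ for all $y$;*
- *the chain of $q_i$ satisfies $P(R_{n_i}\ge m_i/2)\ge1/2$.*

*Then some nonnegative combination of cycles from $\mathcal C$ defines a chain with transition graph $G$ that satisfies (1) and $\operatorname{hilb}M\ge(2-\alpha)\beta$.*

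**Proof.** Put $a_i=m_i^{1-\alpha}$ and $U_i=V_i\setminus\bigcup_{j<i}V_j$. We have $n_i2^{-m_i/2}\to0$. After passing to a sufficiently sparse subsequence, we may therefore assume that $m_{i+1}\ge2m_i$ and
$$\sum_{y\in V_i\setminus U_i}q_i(y)\le\frac1{4n_i},\qquad\sum_{j>i}a_jq_j(y)\le\frac{a_iq_i(y)}{2n_i}\quad\text{for }y\in V_i.\tag{8}$$

Enumerate the states as $v_1,v_2,\dots$. The sets $U_i$ are disjoint, so there is a positive function $b$ with $b(v_t)\le2^{-t}$ for all $t$ and $b(y)\le a_iq_i(y)/(2n_i)$ for $y\in U_i$. Enumerate $\mathcal C$, and give its $k$-th cycle a weight equal to $2^{-k}$ times the minimum of $b$ on that cycle. The sum $q_0$ is positive on every arc and satisfies $q_0(y)\le b(y)$. We take the chain of
$$q=q_0+\sum_{i\ge1}a_iq_i.$$

To check (1), let $A$ consist of the states $v_t$ with $t\le x$ and the sets $V_i$ with $m_i\le x/4$. Then $|A|=O(2^{x/2})$, and
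$$P(L>x)\le|A|2^{-x}+\pi(\mathbb Y\setminus A)=O\Big(2^{-x/2}+\sum_{i:\,m_i>x/4}a_i\Big)=O(x^{1-\alpha}).$$

For $y\in U_i$ we have $q(y)\le(1+1/n_i)a_iq_i(y)$, whereas $q\ge a_iq_i$ on all arcs. Hence every path of $n_i$ states inside $U_i$ has probability under $q$ at least $a_i/(e\|q\|)$ times its probability under $q_i$. By (8), the chain of $q_i$ stays in $U_i$ and has $R_{n_i}\ge m_i/2$ with probability at least $1/4$. Also $\pi(y)\le2q_i(y)$ on $U_i$, so $L\ge m_i/2-1$ there. Thus
$$M(n_i)\ge\frac{m_i^{1-\alpha}}{4e\|q\|}\Big(\frac{m_i}2-1\Big),$$
which gives the claim. $\Box$

**Proof of Theorems 2 and 3.** By Theorem 1, it suffices to find the maximum of $\operatorname{hilb}M$.

Suppose first that we are in the first case of Theorem 2, so that $G$ has cycles of lengths $N_i\to\infty$. Since $R_n\le n$, (2) gives $\operatorname{hilb}M\le2-\alpha$. For the converse, let $q_i$ be the normalized indicator of the $i$-th cycle, and put $m_i=n_i=\lfloor\log N_i\rfloor$. By strong connectivity, every arc lies on a cycle. Lemma 6, with $\mathcal C$ the family of all cycles and $\beta=1$, gives a chain attaining $2-\alpha$.

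Next suppose that every arc lies on a cycle of length at most $g$. We show that the maximum over $g$-centered chains is $(2-\alpha)\gamma(G)$. For $g=2$ this is Theorem 3. By Lemma 2, it also gives the second case of Theorem 2.

Lemma 4 and $R_n\le n$ imply
$$M(n)\le\mathbf E\min\big\{L,\ K\theta(\lceil\sqrt n\,\rceil)\log^2n\big\}+K.$$
With Theorem 1 this proves (4). With (2) it proves $\operatorname{hilb}M\le(2-\alpha)\gamma(G)$.

For the converse, let $\ell$ run through a sequence realizing the upper limit that defines $\gamma(G)$. Let $K$ be the constant of Lemma 5. We need an $(m,\ell)$-thick set containing $\lceil2^{m/2}\rceil$ points at pairwise distances greater than $2K\ell$. Any finite set $S$ contains at least $|S|(\Delta+1)^{-2K\ell}$ such points. If $\theta(\ell)\ge4K\ell\log(\Delta+1)$, we can therefore take $m=\theta(\ell)$. Otherwise we take $m=\ell$ and a sufficiently long simple path. In both cases $m\ge\ell$ and $m=\Theta(\theta(\ell))$.

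Apply Lemma 5 at each of these points, normalize the circulations to mass 1, and average them. Their supports are disjoint, so the chain of the average is the mixture of their chains. For large $\ell$ it satisfies the three conditions of Lemma 6 with $n=\lceil K\ell^2\log^3\ell\rceil$. Moreover, $\log m/\log n\to\gamma(G)$. Lemma 6, applied to the cycles of length at most $g$, gives a $g$-centered chain attaining $(2-\alpha)\gamma(G)$.

In all cases the optimal chain is irreducible, so its observable process is ergodic. $\Box$

We turn to the examples.

**Proof of Proposition 1.** The cases $r=1$ and $r=\ell$ of (3) give $\theta(\ell)=O(\ell^{\min\{\delta,2\}})$. Conversely, let $S=B(o,\rho)$ with $\rho\ge\ell$ arbitrarily large. For $y\in S$ and $1\le r\le\ell$, move $y$ by $\min\{\lfloor r/2\rfloor,d(y,o)\}$ steps towards $o$. The ball of radius $\lfloor r/2\rfloor$ around the resulting point lies in $S\cap B(y,r)$. So, for a constant $\kappa>0$,
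$$|S\cap B(y,r)|\ge\kappa r^\delta\ge\kappa\,\ell^{\min\{\delta,2\}}(r/\ell)^2.$$
Hence $\theta(\ell)=\Theta(\ell^{\min\{\delta,2\}})$. $\Box$

**Proof of Proposition 2.** The chain is reversible and satisfies (1). The upper bound thus follows from Theorem 3 and Proposition 1.

The event $Y_1\ge2^{\sqrt n}$ has probability $\Theta(n^{(1-\alpha)/2})$, and on it $L\ge\sqrt n-O(1)$. Since $\pi(k+1)/\pi(k)=1-O(1/k)$, the chain started in such a state can be coupled with a simple random walk for $n$ steps, with probability tending to 1. By the central limit theorem, $R_n\ge\sqrt n$ then has conditional probability bounded away from zero. Hence $\operatorname{hilb}M\ge1-\alpha/2$, and Theorem 1 applies. $\Box$

**Proof of Proposition 3.** Let $S$ be $(m,\ell)$-thick. Put $h_1=\ell$, and for $i\ge2$ put $h_i=\min\{\ell,\ 1+\max_{y\in S}|y_i|\}$. Fix $i$, and take $y\in S$ that maximizes $|y_i|$. Coordinates before the $i$-th can change only when the $i$-th is zero, so each of them takes at most three values in $B(y,h_i)$. Each coordinate $j\ge i$ takes at most $3h_j$ values in $S\cap B(y,h_i)$. Thus (3) gives
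$$h_i\le(3^k\ell^2/m)\,h_{i+1}\cdots h_k.$$
By downward induction, $h_i\le(3^k\ell^2/m)^{2^{k-i}}$. For $i=1$ this reads $m\le3^k\ell^{2-2^{1-k}}$, so $\gamma(G)\le1-2^{-k}$.

Conversely, take a large integer $t$, and now put $h_i=t^{2^{k-i}}$, $h_{k+1}=0$ and $\ell=h_1$. Then $h_{i+1}\cdots h_k=h_i/t$ for $1\le i\le k$, the empty product being 1. Let $S$ be the box given by $0\le y_1<N$ and $0\le y_i<h_i$ for $i\ge2$, where $N\ge\ell$ is arbitrarily large.

For $y\in S$ and $1\le r\le\ell$, let $i$ be the least index with $r\ge4kh_{i+1}$. Then $r\le4kh_i$. The ball $B(y,r)$ contains all $z\in S$ with $z_j=y_j$ for $j<i$ and $|z_i-y_i|\le r/2$. Their number is at least
$$\min\{h_i,r/2\}\cdot\frac{h_i}t\ge\frac{r^2}{16k^2t}.$$
So $\theta(\ell)\ge\lfloor\ell^{2-2^{1-k}}/(16k^2)\rfloor$ for these $\ell$, which gives the matching bound. $\Box$

**Proof of Proposition 4.** On the $i$-th graph we have $m_i\le L=O(m_i)$, which gives (1). Condition on this graph and put $n=m_i$. Since $P(Y_s=Y_t)\le\lambda^{|s-t|}+1/N_i$, the number $F$ of pairs $(s,t)\in\{1,\dots,n\}^2$ with $Y_s=Y_t$ has mean at most $4n$. The Cauchy–Schwarz inequality gives $R_n\ge n^2/F$, so the conditional mean of $R_n$ is at least $n/4$. Together with (2), this yields $\operatorname{hilb}M=2-\alpha$.

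Now let $f$ have at most $D$ values. We show that on each graph the observable process is close to a Markov chain of order $k=\lceil\epsilon\log_Dn\rceil$. The use of exterior powers below comes from the theory of filter stability [3].

Fix one graph, and work in $L^2$ of its uniform distribution. Let $A$ be the transition operator, and let $\Pi_x$ be multiplication by the indicator of $\{f=x\}$. For a word $w=w_1\dots w_j$, put $T_w=A\Pi_{w_j}\cdots A\Pi_{w_1}$. The probability of $w$ is $P(w)=\langle1,T_w1\rangle$. For $u\ge0$,
$$\sum_x\|A\Pi_xu\|\le\langle1,u\rangle+\lambda D\|u\|.$$
Since $\lambda D\le1/2$, induction gives $\sum_{|s|=j}\|T_s1\|\le2$ for every $j$.

The second exterior power of $A$ has norm at most $\lambda$, and that of $\Pi_x$ has norm at most 1. For a word $s$, a word $w$ of length $k$ and a symbol $x$, we therefore have
$$|P(swx)P(w)-P(sw)P(wx)|=\big|\langle1\wedge\Pi_x1,\ T_w1\wedge T_wT_s1\rangle\big|\le\lambda^k\|T_s1\|.$$
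If $P(w)>0$, it follows that for every $j$,
$$\sum_{|s|=j}\sum_x\big|P(swx)-P(sw)P(x|w)\big|\le\min\Big\{2P(w),\ \frac{2D\lambda^k}{P(w)}\Big\}\le2\sqrt{D\lambda^k}.$$
The sum of these bounds over $w$ is at most $2\sqrt D\,(D\sqrt\lambda)^k\le2\sqrt D\,n^{-2}$. Replacing the conditional probabilities one position at a time, we see that the law of a block of length $2n$ is within $\ell^1$ distance $4\sqrt D/n$ of its order-$k$ Markov approximation.

This bound is uniform over the graphs. For the whole process, the law of $X_{-n+1}^n$ is thus within the same distance of a mixture of order-$k$ Markov chains. By a maximal coupling and Fano's inequality, passing to this mixture changes each of the three entropies in $E(n)$ by $O(1)$. Under the mixture, the second block depends on the first only through its initial $k$ symbols, its final $k$ symbols and its counts of words of length $k+1$. Hence
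$$E(n)\le2k\log D+D^{k+1}\log(n+1)+O(1)=O(n^\epsilon\log n).\qquad\Box$$
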